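# A SHORT CONVERGENCE PROOF FOR A NONLINEAR INEXACT UZAWA ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the local convergence theorem of Hu and Zou for their inexact Uzawa algorithm for nonlinear saddle-point problems. The nonlinear mapping is a strongly monotone gradient with Lipschitz Jacobian, and the three inner tolerances are below 1/3, 1, and 1/2. An elementary identity splits the error norm into three lengths which obey a scalar recursion, so no spectral analysis of a block error propagation matrix is needed. One constant in the published theorem has to be corrected: the preconditioners must be compared with the Jacobian at the solution, not at the current iterate. A two-dimensional example shows that the published rate estimate is false without a correction. With this one, the theorem is proved with its original hypotheses and its original formulas for the rate and the convergence region.

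**Key words.** nonlinear saddle-point problems, inexact Uzawa algorithm, preconditioning, rate of convergence

**AMS subject classifications.** 65F10, 65H10

## 1. Introduction.

We study the convergence of an inexact Uzawa algorithm for the system

$$
F(x)+By=f,\qquad B^tx=g. \tag{1.1}
$$

Here the $n\times m$ matrix $B$ has rank $m$, and $F=\nabla J$ is the gradient of a strongly convex function on $R^n$. System (1.1) is the optimality condition for minimizing $J(x)-(f,x)$ subject to $B^tx=g$.

For linear $F$, Uzawa algorithms with nonlinear inner iterations were analyzed by Bramble, Pasciak, and Vassilev [3]. Hu and Zou [5], [6] introduced variable relaxation parameters, which make it unnecessary to scale the preconditioner of the Schur complement, and obtained convergence in [6] for inner residual tolerances below $1/3$. For nonlinear $F$, inexact Uzawa methods were analyzed by Chen [4], and further sufficient conditions for convergence can be found in [8], [10]. Our subject is the main result of Hu and Zou [7, Theorem 3.2], which gives an explicit rate and an explicit convergence region in the energy norm.

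The proof in [7], the only one known to us, rests on five lemmas. Three of them control the nonlinearity. The fourth, taken from [6], represents the update of the multiplier by a matrix with a prescribed spectrum. The fifth, taken from [5], bounds the norm of a $2n\times 2n$ error propagation matrix built from that representation. Such a matrix is also the basis of the later analysis of linear problems in [9].

The purpose of this paper is to replace that argument by a direct one. The update of the multiplier enters only through one inequality between vectors. The identity

$$
(1+\delta)\left(|a|^2+\delta|b|^2\right)=|a+\delta b|^2+\delta|a-b|^2 \tag{1.2}
$$

then does the work of the block matrix. If $a$ is the error of the multiplier and $b$ the relevant part of the residual, the new difference $a-b$ equals the old combination $a+\delta b$, up to the inner tolerance. Only one quantity remains to be estimated, and the triangle inequality suffices for it.

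Several ingredients are due to others. The error norm and the constant $\beta$ in Lemma 3.2 come from [5], [6]. That lemma is a vector form of [6, Lemma 3.1], and its first step is the device of Bank, Welfert, and Yserentant [2, Lemma 9]. Majorizing error norms by a small nonnegative matrix is a familiar technique for Uzawa methods; see, e.g., Bacuta [1]. A quadratic equation of the type (3.4) appears in [9] as the characteristic equation of the block matrix. Our contribution is the use of (1.2) to reach it directly. No result of these papers is assumed below.

Theorem 3.2 of [7] cannot be proved exactly as printed, because its rate estimate can fail at the first step. We correct the definition of one constant, $\kappa_0$, and prove the whole theorem with that definition (Remark 2.1).

The paper is organized as follows. The algorithm and the theorem are stated in section 2, and the proof is given in section 3. Section 4, which the proof does not use, contains the counterexample and a version of the theorem for the original constant when the initial guess $x_0$ is close to $x$.

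## 2. The algorithm and its convergence.

### 2.1. Notation and assumptions.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\xi\|_G=(G\xi,\xi)^{1/2}$ for symmetric positive definite $G$. For two such matrices, $\mathrm{cond}(G_1^{-1}G_2)$ is the ratio of the extreme eigenvalues of $G_1^{-1}G_2$.

Let $\{x,y\}$ solve (1.1), let $A_\xi$ be the Jacobian of $F$ at $\xi$, which is symmetric positive definite, and set

$$
A=A_x,\qquad K=B^tA^{-1}B,\qquad S_A(x,r)=\{\xi:\ \|\xi-x\|_A\le r\}.
$$

As in [7], we assume that there are positive constants $c_0$ and $L$ such that for all $\xi,\eta\in R^n$,

$$
c_0\|\xi-\eta\|_A^2\le (F(\xi)-F(\eta),\xi-\eta), \tag{2.1}
$$

$$
|A^{-1/2}(A_\xi-A_\eta)A^{-1/2}|\le L\|\xi-\eta\|_A. \tag{2.2}
$$

In [7, (3.16)], condition (2.2) is imposed on all elements of the generalized Jacobians of a Lipschitzian $F$. Taking $\xi=\eta$ there shows that each generalized Jacobian is a single matrix, so $F$ is continuously differentiable and our formulation loses nothing.

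For $\omega>0$, let $r_\omega\in(0,\infty]$ be the largest radius such that

$$
\|F(x+\alpha)-F(x)-A\alpha\|_{A^{-1}}\le\omega\|\alpha\|_A\qquad\text{whenever }\|\alpha\|_A\le r_\omega. \tag{2.3}
$$

### 2.2. The algorithm.

Fix three tolerances

$$
0\le\delta_0<\tfrac13,\qquad 0<\delta_g<1,\qquad 0\le\gamma<\tfrac12 .
$$

Write $A_i=A_{x_i}$, let $\hat A_i$ be a symmetric positive definite preconditioner, and set

$$
H_i=B^t\hat A_i^{-1}B,\qquad f_i=f-F(x_i)-By_i .
$$

The following is Algorithm 3.1 of [7]. Its inner solvers matter only through the accuracy of their outputs.

**Algorithm 2.1.** *Starting from $\{x_0,y_0\}$, carry out these steps for $i=0,1,\dots$.*

Step 1. *Find $x_{i+1}$ such that*

$$
F(x_{i+1})=f-By_i+\varepsilon_i,\qquad \|\varepsilon_i\|_{A^{-1}}\le\delta_0\|f_i\|_{A^{-1}}. \tag{2.4}
$$

Step 2. *With $g_i=B^tx_{i+1}-g$, find $d_i$ and $\psi_i$ such that*

$$
\|d_i-H_i^{-1}g_i\|_{H_i}\le\delta_g\|H_i^{-1}g_i\|_{H_i}, \tag{2.5}
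$$

$$
\|\psi_i-A_{i+1}^{-1}Bd_i\|_{A_{i+1}}\le\gamma\|A_{i+1}^{-1}Bd_i\|_{A_{i+1}}. \tag{2.6}
$$

*Put $\tau_i=(g_i,d_i)/(\psi_i,Bd_i)$, or $\tau_i=1$ if $d_i=0$, and set $y_{i+1}=y_i+\frac12\tau_id_i$.*

### 2.3. The main result.

The error $E_i=\{\sqrt{\delta_0}f_i,\ y-y_i\}$ is measured by

$$
|||E_i|||^2=\delta_0\|f_i\|_{A^{-1}}^2+\|y-y_i\|_K^2 .
$$

Set $r_\gamma=(1-2\gamma)/(6L)$, and let $\delta_d\ge0$ be the least number such that

$$
\|\psi_i-A^{-1}Bd_i\|_A\le\delta_d\|A^{-1}Bd_i\|_A\qquad\text{whenever }x_{i+1}\in S_A(x,r_\gamma). \tag{2.7}
$$

Lemma 3.1 will show that $\delta_d<1/2$; any larger number below $1/2$ may be used instead. For $\kappa\ge1$ define

$$
\beta(\kappa)=\sqrt{1-\frac{4\kappa(1-2\delta_d)}{(1+\kappa)^2(1-\delta_d)^2}}<1,
$$

and let

$$
\kappa_0=\frac{1+\delta_g}{1-\delta_g}\,\sup_i\,\mathrm{cond}(\hat A_i^{-1}A),\qquad \beta_0=\beta(\kappa_0), \tag{2.8}
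$$

where the supremum is assumed finite. The rate and the convergence region are described by

$$
\rho_0=\begin{cases}\delta_0+\sqrt{\delta_0+\delta_0^2}&\text{if }\ \frac{1+\beta_0}{2}\le\frac{4\delta_0}{1+\delta_0},\\[4pt] 1-\frac14(1-\beta_0)(1+\delta_0)&\text{otherwise,}\end{cases} \tag{2.9}
$$

$$
\rho_\omega=\frac{\omega\sqrt{1+\delta_0}\,(1+\sqrt{\delta_0})}{c_0},\qquad
\omega_0=\frac{c_0(1-\rho_0)}{\sqrt{1+\delta_0}\,(1+\sqrt{\delta_0})},\qquad
r_\omega^*=\frac{c_0\min\{r_\omega,r_\gamma\}}{1+\sqrt{\delta_0}} .
$$

Note that $\rho_0<1$ in both cases of (2.9).

**Theorem 2.1.** *Assume (2.1) and (2.2), let $\delta_0<\frac13$, $\delta_g<1$, $\gamma<\frac12$, and let $\kappa_0<\infty$ be given by (2.8). If $0<\omega<\omega_0$ and $|||E_0|||\le r_\omega^*$, then $\rho_0+\rho_\omega<1$, and Algorithm 2.1 satisfies*

$$
|||E_{i+1}|||\le(\rho_0+\rho_\omega)\,|||E_i|||,\qquad i=0,1,\dots. \tag{2.10}
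$$

*Moreover, $x_i\to x$ and $y_i\to y$.*

*Remark 2.1.* This is Theorem 3.2 of [7] with one change. In [7, (3.25)], the constant $\kappa_0$ is defined with $\mathrm{cond}(\hat A_i^{-1}A_i)$ in place of $\mathrm{cond}(\hat A_i^{-1}A)$. The proof in [7] also needs (2.8), since its Lemma 3.8 compares $H_i$ with $K=B^tA^{-1}B$. With the printed definition, both that lemma and (2.10) are false; see Example 4.1. The two definitions agree when $F$ is linear.

## 3. Analysis of the convergence.

We write $\delta=\delta_0$, and first pass to the variables $A^{1/2}x$ and $K^{1/2}y$. This replaces $F$ by $A^{-1/2}F(A^{-1/2}\,\cdot)$, $B$ by $A^{-1/2}BK^{-1/2}$, and $\hat A_i$ by $A^{-1/2}\hat A_iA^{-1/2}$. It preserves the algorithm and all the norms and constants of section 2. So throughout this section we may assume

$$
A=I,\qquad K=B^tB=I. \tag{3.1}
$$

In particular, $|Bu|=|u|$ and $|B^tp|\le|p|$ for all $u\in R^m$ and $p\in R^n$.

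We need two short lemmas about Step 2.

**Lemma 3.1.** *The constant in (2.7) satisfies $\delta_d\le(1+4\gamma)/(5+2\gamma)<\frac12$.*

*Proof.* Let $x_{i+1}\in S_A(x,r_\gamma)$ and $b=Bd_i$. By (2.2), the eigenvalues of $A_{i+1}$ lie in $[1-\sigma,1+\sigma]$ with $\sigma=(1-2\gamma)/6$. Hence (2.6) gives

$$
|\psi_i-b|\le|\psi_i-A_{i+1}^{-1}b|+|A_{i+1}^{-1}b-b|\le\frac{\gamma+\sigma}{1-\sigma}|b|=\frac{1+4\gamma}{5+2\gamma}|b|.\qquad\square
$$

**Lemma 3.2.** *If $x_{i+1}\in S_A(x,r_\gamma)$ and $\kappa\ge\frac{1+\delta_g}{1-\delta_g}\mathrm{cond}(\hat A_i^{-1}A)$, then*

$$
|\tau_id_i-g_i|\le\beta(\kappa)\,|g_i|. \tag{3.2}
$$

*Proof.* If $g_i=0$, then $d_i=0$ by (2.5). Let $g_i\ne0$, and set $a=H_i^{-1/2}g_i$ and $b=H_i^{1/2}d_i-a$. Then (2.5) reads $|b|\le\delta_g|a|$. Thus $b=Ra$ for a symmetric $R$ with $|R|\le\delta_g$, namely, a multiple of the identity or of a reflection. It follows that

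$$
d_i=Wg_i,\qquad W=H_i^{-1/2}(I+R)H_i^{-1/2}.
$$

By (3.1), $\mathrm{cond}(H_i)\le\mathrm{cond}(\hat A_i^{-1})$. So the spectrum of the symmetric matrix $W$ lies in $[\lambda,\kappa\lambda]$ for some $\lambda>0$, and

$$
\Big|g_i-\frac{2}{(\kappa+1)\lambda}\,d_i\Big|\le\frac{\kappa-1}{\kappa+1}|g_i| .
$$

The orthogonal projection $w$ of $g_i$ onto the line spanned by $d_i$ is at least as close to $g_i$. Therefore $|w|^2\ge 4\kappa(1+\kappa)^{-2}|g_i|^2$.

By (2.7), $(\psi_i,Bd_i)=(1+\theta)|d_i|^2$ with $|\theta|\le\delta_d$. Hence $\tau_id_i=w/(1+\theta)$, and

$$
|\tau_id_i-g_i|^2=|g_i|^2-\Big(1-\frac{\theta^2}{(1+\theta)^2}\Big)|w|^2\le|g_i|^2-\frac{1-2\delta_d}{(1-\delta_d)^2}|w|^2\le\beta(\kappa)^2|g_i|^2.\qquad\square
$$

The next lemma estimates one full iteration. For $\kappa\ge1$ and $\beta=\beta(\kappa)$, set

$$
T=\tfrac12(1-3\delta)+\tfrac12(1+\delta)\beta>0, \tag{3.3}
$$

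and let $\rho=\rho(\kappa)$ be the positive root of

$$
\rho^2=T\rho+\delta. \tag{3.4}
$$

Clearly $\rho\ge\sqrt\delta\ge\delta$.

**Lemma 3.3.** *Let $r=\min\{r_\omega,r_\gamma\}$ and $\kappa\ge\frac{1+\delta_g}{1-\delta_g}\mathrm{cond}(\hat A_i^{-1}A)$. If $\sqrt{1+\delta}\,|||E_i|||\le c_0r$, then*

$$
\|x_{i+1}-x\|_A\le\frac{\sqrt{1+\delta}}{c_0}|||E_i|||\le r, \tag{3.5}
$$

$$
|||E_{i+1}|||\le\Big(\rho(\kappa)+\frac{(1+\delta)\omega}{c_0}\Big)|||E_i|||. \tag{3.6}
$$

*Proof.* By (2.4) we can write $\varepsilon_i=\delta p$ with $|p|\le|f_i|$. Set

$$
u=y-y_i,\qquad e=B^tp,\qquad v=u+\delta e,\qquad s=\tfrac12\tau_id_i .
$$

From (1.1) and (2.4) we have $F(x_{i+1})-F(x)=Bu+\delta p$. So (2.1) and the Cauchy–Schwarz inequality give

$$
c_0|x_{i+1}-x|\le|u|+\delta|p|\le\sqrt{1+\delta}\,|||E_i|||,
$$

which is (3.5). By (2.3), the remainder $\varphi=F(x_{i+1})-F(x)-(x_{i+1}-x)$ then satisfies

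$$
|\varphi|\le\frac{\omega\sqrt{1+\delta}}{c_0}|||E_i|||. \tag{3.7}
$$

Since $g_i=B^t(x_{i+1}-x)=v-B^t\varphi$, Lemma 3.2 yields

$$
|2s-v|\le\beta|g_i|+|\varphi|\le\beta|v|+2|\varphi|. \tag{3.8}
$$

The new error and the new residual are

$$
u':=y-y_{i+1}=u-s,\qquad f_{i+1}=-\delta p-Bs .
$$

Thus $e':=B^tf_{i+1}=-\delta e-s$, and substitution gives the two relations on which the proof rests:

$$
u'-e'=v,\qquad u'+\delta e'=\frac{1-3\delta}{2}\,v-\frac{1+\delta}{2}\,(2s-v)+\delta(u-e). \tag{3.9}
$$

Let $P=I-BB^t$ be the orthogonal projector onto the null space of $B^t$, and introduce two vectors in $R^3$:

$$
z=\begin{pmatrix}|u+\delta e|\\ \sqrt\delta\,|u-e|\\ \sqrt{\delta(1+\delta)}\,|Pp|\end{pmatrix},\qquad
z'=\begin{pmatrix}|u'+\delta e'|\\ \sqrt\delta\,|u'-e'|\\ \sqrt{\delta(1+\delta)}\,|Pf_{i+1}|\end{pmatrix}.
$$

By (1.2) and Pythagoras' theorem,

$$
|z|^2=(1+\delta)(|u|^2+\delta|p|^2)\le(1+\delta)|||E_i|||^2,\qquad |z'|^2=(1+\delta)|||E_{i+1}|||^2 . \tag{3.10}
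$$

On the other hand, (3.8), (3.9), and $Pf_{i+1}=-\delta Pp$ show that, entry by entry,

$$
0\le z'\le\begin{pmatrix}T&\sqrt\delta&0\\ \sqrt\delta&0&0\\ 0&0&\delta\end{pmatrix}z+\begin{pmatrix}(1+\delta)|\varphi|\\0\\0\end{pmatrix}.
$$

This symmetric matrix has eigenvalues $\rho$, $-\delta/\rho$, and $\delta$, so its norm is $\rho$. Hence $|z'|\le\rho|z|+(1+\delta)|\varphi|$, and (3.6) follows from (3.7) and (3.10). $\square$

**Proof of Theorem 2.1.** Take $\kappa=\kappa_0$. We first check that $\rho\le\rho_0$. The first case of (2.9) is exactly the case $T\le2\delta$, and then (3.4) gives $\rho\le\delta+\sqrt{\delta+\delta^2}$. In either case, (3.4) implies $(1-\rho)(\rho+\delta)=\rho(1-\delta-T)$, that is,

$$
1-\rho=\frac{(1-\beta)(1+\delta)}{2}\cdot\frac{\rho}{\rho+\delta}. \tag{3.11}
$$

As $\rho\ge\delta$, the last factor is at least $1/2$. This gives the second bound in (2.9).

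Next, $\sqrt{1+\delta}\le1+\sqrt\delta$ implies

$$
(1+\delta)\omega/c_0\le\rho_\omega,\qquad \sqrt{1+\delta}\,r_\omega^*\le c_0r,
$$

while $\omega<\omega_0$ means $\rho_0+\rho_\omega<1$. So if $|||E_i|||\le r_\omega^*$, Lemma 3.3 applies and gives

$$
|||E_{i+1}|||\le(\rho_0+\rho_\omega)|||E_i|||\le r_\omega^*.
$$

Estimate (2.10) follows by induction. It implies $y_i\to y$, and (3.5) then implies $x_i\to x$. $\square$

*Remark 3.1.* The same induction gives slightly more. If the factor $\rho(\kappa_0)+(1+\delta_0)\omega/c_0$ is less than 1, it is a valid rate on the region $|||E_0|||\le c_0\min\{r_\omega,r_\gamma\}/\sqrt{1+\delta_0}$.

## 4. The constant $\kappa_0$.

We now turn to the constants as they are printed in [7]:

$$
\bar\kappa_0=\frac{1+\delta_g}{1-\delta_g}\,\sup_i\,\mathrm{cond}(\hat A_i^{-1}A_i),\qquad\bar\beta_0=\beta(\bar\kappa_0).
$$

### 4.1. A counterexample.

For small $\delta_0$, the condition $|||E_0|||\le r_\omega^*$ allows $x_0$ to be far from $x$. A perfect preconditioner for $A_0$ may then be a poor one for $A$.

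**Example 4.1.** Let $n=m=2$, $B=I$, $f=g=0$, and

$$
F(\xi)=(\xi_1,h(\xi_2))^t,\qquad h(0)=0,\qquad h'(t)=\min\{9,\max\{1,t\}\}.
$$

Then $F$ is a Lipschitzian, strongly monotone gradient, and

$$
x=y=0,\qquad A=K=I,\qquad c_0=L=1,\qquad r_\omega\ge1 .
$$

Take $\hat A_i=A_i$, solve all inner problems exactly, and choose

$$
\delta_0=\gamma=0,\qquad \delta_g=0.1,\qquad \omega=0.05,\qquad x_0=(0,9)^t,\qquad y_0=-\tfrac1{30}(3,1)^t .
$$

We have $|||E_0|||=\sqrt{10}/30<1/6=r_\omega^*$. Since $A_0=\mathrm{diag}(1,9)$, the first iteration gives

$$
x_1=g_0=\tfrac1{30}(3,1)^t,\qquad d_0=\psi_0=\tfrac1{30}(3,9)^t,\qquad\tau_0=\tfrac15,\qquad y_1=-\tfrac1{300}(27,1)^t .
$$

For $i\ge1$ we have $A_i=I$, $x_{i+1}=-y_i$, and $y_{i+1}=y_i/2$. Thus $\delta_d=0$, $\bar\kappa_0=11/9$, and $\bar\beta_0=0.1$.

With these constants the formulas of section 2.3 give $\rho_0=0.775$, $\rho_\omega=0.05$, and $\omega_0=0.225>\omega$. All the hypotheses of [7, Theorem 3.2] hold, and yet

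$$
|||E_1|||\,/\,|||E_0|||=\sqrt{0.73}>0.85>0.825=\rho_0+\rho_\omega .
$$

The inequalities are strict, so the same iterates remain a counterexample if $\delta_0$, $\gamma$, and $\delta_d$ are given small positive values.

The step of [7] that fails is Lemma 3.8. It would imply $(y_1-y_0,g_0)\ge0.45|g_0|^2$, whereas here $(y_1-y_0,g_0)=0.18|g_0|^2$.

### 4.2. An estimate with the original constant.

If $x_0$ is close to $x$, then $\bar\kappa_0$ can be retained.

**Corollary 4.2.** *Suppose that $x_0\in S_A(x,r_\gamma)$ and $\bar\kappa_0<\infty$. Then Theorem 2.1 holds with $\rho_0$ replaced, in (2.10) and in the definition of $\omega_0$, by*

$$
\bar\rho_0=\max\Big\{\delta_0+\sqrt{\delta_0+\delta_0^2},\ \ 1-\tfrac14(1-\bar\beta_0)(1+\delta_0)\Big\}.
$$

*Proof.* If $x_i\in S_A(x,r_\gamma)$, then (2.2) gives $\mathrm{cond}(A_i^{-1}A)\le7/5$, so $\kappa=7\bar\kappa_0/5$ is admissible in Lemma 3.3. By (3.5), $x_{i+1}$ lies in the same ball. The induction in the proof of Theorem 2.1 therefore goes through once we show that $\rho=\rho(7\bar\kappa_0/5)\le\bar\rho_0$.

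With $k=1/\kappa$ and $q=(1-2\delta_d)/(1-\delta_d)^2\in(0,1]$, we have for every $\kappa\ge1$,

$$
\kappa\,(1-\beta(\kappa))=\frac{4q}{(1+k)\Big(1+k+\sqrt{(1+k-2q)^2+4q(1-q)}\Big)} .
$$

The square root is Lipschitz in $k$ with constant 1, so the denominator is nondecreasing in $k$. Hence $\kappa(1-\beta(\kappa))$ is nondecreasing in $\kappa$, and

$$
1-\beta(7\bar\kappa_0/5)\ge\tfrac57(1-\bar\beta_0).
$$

If $\rho\ge3\delta_0$, then (3.11) gives $1-\rho\ge\frac{15}{56}(1-\bar\beta_0)(1+\delta_0)$, and $\frac{15}{56}>\frac14$. Otherwise $\rho<3\delta_0\le\delta_0+\sqrt{\delta_0+\delta_0^2}$, because $\delta_0<1/3$. $\square$

*Remark 4.1.* Consider (2.9) with $\bar\beta_0$ in place of $\beta_0$. In its second case, which always applies when $\delta_0\le1/7$, the number $\bar\rho_0$ is exactly the one printed in [7]. In its first case, $\bar\rho_0$ may be larger than the printed number. We do not decide whether the printed number is valid in that case under an additional assumption on $x_0$. Theorem 2.1 covers both cases and needs no such assumption.
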